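\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\epf}{\hspace*{\fill}$\nabla$\medskip}
\newcommand{\erem}{\hspace*{\fill}$\Box$}

\begin{document}
\title{\bf The Minimal Order of Smooth Discrete-Time Adaptive State Tracking Control Schemes with an $L^2$ Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many states an adaptive controller needs to make a plant $x(t+1)=Ax(t)+Bu(t)$ track the state of a stable, controllable reference model with $M$ independent inputs. The plant satisfies the matching condition with $d$ unknown parameters, which include the whole state feedback gain. We consider controllers that are continuously differentiable near perfect tracking and whose tracking error from rest obeys the bound typical of Lyapunov designs: its $L^2$ norm is at most a constant times a small initial parameter error, uniformly over references of a given amplitude. In continuous time, with a diagonal input gain and the reference state supplied, $d$ states suffice. We prove that in discrete time at least $d+M$ are necessary, even for nonlinear time-varying controllers supplied with the reference state. Hence no smooth memoryless adaptive law has this bound. For a diagonal input gain with known signs and lower bounds, we construct a globally stable scheme with exactly $d+M$ states that does not even use the reference state. When that state is supplied, the same order is attained for closed convex sets of uniformly invertible gains. The conventional structure, consisting of parameter estimates and linear filters with any reference model counted, needs exactly $d+2M$ states. An example shows that asymptotic tracking alone can require fewer than $d+M$ states.
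\end{abstract}

\noindent{\bf Keywords}: Adaptive control, controller order, discrete-time systems, lower bounds, Lyapunov method, state tracking.

\section{Introduction}
In adaptive state tracking control, the state of an uncertain plant is made to follow that of a reference model. The continuous-time Lyapunov design \cite{na89} is very economical. Its adaptive law is a static function of the present signals, so that, apart from the reference model, it stores only the parameter estimates. It also bounds the tracking error energy by a multiple of the squared initial parameter error.

Discrete-time designs store more. Tao \cite{t23} solved the problem with gradient laws driven by a bank of filtered regressors, and left open in \cite[Remark 3.2]{t23} whether the Lyapunov design has a discrete-time counterpart. A least-squares version \cite{zt24} adds a covariance matrix. Designs based on a one-step prediction error \cite{kn74}, \cite{grc80}, \cite{fa22}, \cite{bm26} are smaller, but keep the previous regressor. The classical explanation is that a nonzero strictly proper discrete-time transfer function is never positive real \cite{ha69}. This rules out one design method, but does not say whether extra memory is necessary, or how much. Controller order has been studied for adaptive stabilization \cite{m85}, \cite{bhm86} and for output regulation \cite{nw19}. We know of no published lower bound for adaptive state tracking that exceeds the number of unknown parameters.

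\medskip
In this paper, we determine the necessary memory for controllers that are smooth near perfect tracking and have a local $L^2$ error bound (Definitions \ref{dsm} and \ref{dl2}). The reference model is controllable, with $n$ states and $M$ independent inputs, and there are $d$ unknown parameters. The results are as follows.
\begin{itemize}
\item Every such controller has at least $d+M$ states, even if the reference state is supplied for free (Theorem \ref{tlow}). For smooth memoryless laws, this answers Tao's question in the negative, for every Lyapunov function with a quadratic upper bound (Corollary \ref{cly}).
\item Under the gain assumptions of Tao's direct design, $d+M=M(n+2)$ states suffice, with global stability, with the same control law structure, and with no reference model to simulate (Theorem \ref{tdiag}). If the reference state is supplied, $d+M$ states also suffice for closed convex sets of uniformly invertible nondiagonal gains (Theorem \ref{tgen}).
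\item A controller made of parameter estimates and linear time-invariant filters, and not supplied with the reference state, needs exactly $d+2M$ states (Theorem \ref{tconv}).
\end{itemize}
The number $M$ arises because, at each step, the map $(x_m,r)\mapsto A_mx_m+B_mr$ erases $M$ components of the regressor just as the error they cause becomes measurable. A topological argument shows that a controller with fewer than $M$ spare states must confuse some values of these components whose average is zero. Along a reference built from such values, the controller on average learns nothing to first order.

\medskip
Section 2 formulates the problem and reviews the orders of existing designs. Section 3 proves the lower bound and applies it to Lyapunov designs. Section 4 develops the minimal-order schemes and treats the conventional structure.

\section{Adaptive State Tracking and Controller Order}
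This section specifies the plants, the controllers and the performance requirement, and then recalls what existing designs store. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

\subsection{Problem Formulation}
The plant and the reference model are
\begin{align}
x(t+1)&=Ax(t)+Bu(t), & x(t)&\in\R^n,\ u(t)\in\R^M,\label{plant}\\
x_m(t+1)&=A_mx_m(t)+B_mr(t), & x_m(t)&\in\R^n,\ r(t)\in\R^M,\label{model}
\end{align}
where $x(t)$ is measured, $r(t)$ is bounded, and $e(t)=x(t)-x_m(t)$ is the tracking error. Two assumptions are in force throughout the paper.
\begin{description}
\item[]{\bf Assumption (A1)}: The eigenvalues of $A_m$ lie in the open unit disk, $(A_m,B_m)$ is controllable, and $\rank B_m=M$.
\item[]{\bf Assumption (A2)}: $A+BK_1^{*T}=A_m$ and $BK_2^*=B_m$ for some unknown $K_1^*\in\R^{n\times M}$ and $K_2^*\in\mathcal K$. Here $\mathcal K$ is a known closed convex set of nonsingular matrices, with $\|K^{-1}\|\le\kappa$ for all $K\in\mathcal K$.
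\end{description}
The controllability and rank conditions are not imposed in \cite{t23}. They ensure that the reference can excite every parameter. The direct design of \cite{t23} uses the following special case of (A2).
\begin{description}
\item[]{\bf Assumption (A2D)}: $\mathcal K=\{\diag\{k_{21},\ldots,k_{2M}\}:\sigma_ik_{2i}\ge k_{2i}^a\}$, with known $\sigma_i\in\{-1,1\}$ and $k_{2i}^a>0$.
\end{description}

Let $\Omega$ be the set of matrices $\Theta=[K_1^T,K_2]^T$ with $K_2\in\mathcal K$. The number of unknown parameters is
\[
d=\dim\Omega=nM+\dim\mathcal K,
\]
which equals $M(n+1)$ under (A2D). Open sets, interior points and derivatives in $\Theta$ refer to the affine hull of $\Omega$. In terms of $\Theta^*=[K_1^{*T},K_2^*]^T$, the plant is
\begin{equation}\label{weq}
x(t+1)=A_mx(t)+B_mw(t),\qquad u(t)=K_1^{*T}x(t)+K_2^*w(t),
\end{equation}
where the second equation defines $w(t)$.

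\medskip
{\bf Adaptive control schemes}. A scheme of order $N$ is a system
\begin{equation}\label{scheme}
\begin{split}
\chi(t+1)&=f_t(\chi(t),x(t),x_m(t),r(t)),\qquad \chi(0)=\chi_0(\hat\Theta)\in\R^N,\\
u(t)&=h_t(\chi(t),x(t),x_m(t),r(t)),
\end{split}
\end{equation}
whose initial estimate $\hat\Theta$ may be chosen in a nonempty open set $U\subset\Omega$. No part of $\chi$ is required to be a parameter estimate. The signal $x_m$ and the clock $t$ are supplied without counting towards $N$.

Fix $\bar r>0$, and call $r$ {\it admissible} if $\|r(t)\|\le\bar r$ for all $t$. A trajectory is {\it from rest} if $x(0)=x_m(0)=0$. It is {\it nominal} if, in addition, $r$ is admissible and $\Theta^*=\hat\Theta\in U$.

\begin{defn}\label{dsm}
A scheme is smooth if $\chi_0$ is $C^1$ and, for every $t$, the maps $f_t$ and $h_t$ are $C^1$ near each point visited at time $t$ by a nominal trajectory. It is exact if $e\equiv0$ on all nominal trajectories.
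\end{defn}

\begin{defn}\label{dl2}
A scheme has the $L^2$ bound if for every $\hat\Theta\in U$ there are $C,\delta>0$ such that
\begin{equation}\label{l2}
\sum_{t=0}^\infty\|e(t)\|^2\le C\|\hat\Theta-\Theta^*\|^2
\end{equation}
on all trajectories from rest with admissible $r$ and $\|\hat\Theta-\Theta^*\|\le\delta$.
\end{defn}

The $L^2$ bound implies exactness. Both definitions are local: $U$, $\bar r$ and $\delta$ may be arbitrarily small, and projections or switchings away from the nominal trajectories are allowed.

\subsection{Orders of Existing Designs}
{\bf Continuous-time Lyapunov design}. Under (A2D), let $\theta_i=[k_{1i}^T,k_{2i}]^T$, where $k_{1i}$ is the $i$th column of $K_1$, and let $\tilde\theta_i=\theta_i-\theta_i^*$. For the continuous-time problem, with $PA_m+A_m^TP=-Q<0$ and $P>0$, the design reviewed in \cite{t23} is
\[
u=K_1^Tx+K_2r,\qquad \dot\theta_i=-\sigma_i\gamma_i(B_m^TPe)_i\,[x^T,r_i]^T,\quad\gamma_i>0.
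\]
The function $V=e^TPe+\sum_i\|\tilde\theta_i\|^2/(\gamma_i|k_{2i}^*|)$ satisfies $\dot V=-e^TQe$. Thus the integral version of (\ref{l2}) holds with order $d$.

\medskip
{\bf Discrete-time designs}. As written, the multi-input gradient schemes of \cite{t23} generate $nM(n+M)$ filtered regressor components in addition to their estimates. A prediction error design that keeps $x(t-1)$ and $r(t-1)$ has order $d+n+M$.

\section{A Lower Bound on the Controller Order}
In this section, we construct the references that defeat a controller of order less than $d+M$.

\subsection{An Illustrative Example}
Take $n=M=1$, $A_m=0$, $B_m=1$, $\mathcal K=\{1\}$ and $u=k(t)x+r$, so that $e(t+1)=\tilde k(t)x(t)$ with $\tilde k=k-k^*$. Apply the reference $v_1,0,v_2,0,\ldots$, with independent random signs $v_j$. To first order in $\tilde k$, the error at time $2j$ is $\tilde kv_j$. At that time $x_m=0$ and $r=v_{j+1}$, so that a memoryless law sees the product $\tilde kv_j$ but no longer knows $v_j$. It cannot tell in which direction to move $k$.

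To make this a proof for all schemes (\ref{scheme}), we must allow for a controller that hides $v_j$ in its estimates or in the plant. When $M>1$, we must also allow for one that stores a nonlinear compression of $v_j$.

\subsection{Pulses of the Reference Model}
We first identify the components that the reference model erases.

\begin{lem}\label{lpulse}
There exist an integer $\ell\le n+1$ and matrices $H\in\R^{M\times n}$, $X_0,\ldots,X_\ell\in\R^{n\times M}$ and $R_0,\ldots,R_{\ell-1}\in\R^{M\times M}$ such that:

(i) $G=\begin{bmatrix}A_m&B_m\\H&0\end{bmatrix}$ is nonsingular;

(ii) $X_{j+1}=A_mX_j+B_mR_j$ for $0\le j<\ell$, and $X_0=X_\ell=0$;

(iii) $HX_j=0$ for $j<\ell-1$, and $HX_{\ell-1}=I$; and

(iv) the columns of $[X_j^T,R_j^T]^T$, $0\le j<\ell$, span $\R^{n+M}$.
\end{lem}
\pf By the Brunovsk\'y normal form \cite{b70}, there are a matrix $F_0$, a basis $s_1,\ldots,s_M$ of $\R^M$ and integers $\nu_i\ge1$ with the following property. For $A_0=A_m+B_mF_0$ and $b_i=B_ms_i$, the vectors $A_0^jb_i$, $0\le j<\nu_i$, $1\le i\le M$, form a basis of $\R^n$, and $A_0^{\nu_i}b_i=0$. Let $(Hx)_i$ be the coefficient of $A_0^{\nu_i-1}b_i$ in the expansion of $x$ in this basis.

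Suppose that $Hx=0$ and $A_mx+B_mw=0$. Then $A_0x+B_m(w-F_0x)=0$, and $x$ is a combination of the $A_0^jb_i$ with $j\le\nu_i-2$. The images of these vectors under $A_0$, together with $b_1,\ldots,b_M$, are independent. Hence $x=0$ and $w=0$, which proves (i).

Set $\ell=1+\max_i\nu_i$ and $j_i=\ell-1-\nu_i$. Let the $i$th column of $X_j$ be zero for $j\le j_i$ and $A_0^{j-j_i-1}b_i$ for $j>j_i$. Let the $i$th column of $R_j-F_0X_j$ be $s_i$ for $j=j_i$ and zero otherwise. Then (ii) and (iii) hold. In the coordinates $(x,r-F_0x)$, the columns in (iv) include all $(0,s_i)$ and all $(A_0^jb_i,0)$ with $j<\nu_i$, which proves (iv).
\epf

For $v\in\R^M$, the {\it pulse} $v$ is the input string $R_0v,\ldots,R_{\ell-1}v$. It takes $x_m$ from zero to zero. The signal $Hx_m$ vanishes during the pulse except at its last step, where it equals $v$. Put
\[
\rho=\frac{\bar r}{2\max_j\|R_j\|},\qquad \mathcal B=\{v:\|v\|\le\rho\},\qquad \mathcal S=\{v:\|v\|=\rho\}.
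\]
Any succession of pulses with $\|v\|<2\rho$ is admissible.

\subsection{Order Analysis}
{\bf Memory left for a pulse}. An exact scheme has to retain all $d$ parameters, which limits what else it can record.

\begin{lem}\label{lrank}
Consider a smooth and exact scheme of order $N$, and fix $v_1,\ldots,v_{k-1}\in\mathcal B$. For $\Theta\in U$ and $\|v\|<2\rho$, let $\Psi(\Theta,v)$ be the state $\chi(k\ell)$ on the nominal trajectory with $\hat\Theta=\Theta$ and pulses $v_1,\ldots,v_{k-1},v$. Then $\Psi$ is $C^1$ and
\[
\rank\partial_v\Psi(\Theta,v)\le N-d .
\]
\end{lem}
\pf On a nominal trajectory $x=x_m$. Thus $\Psi$ is a composition of $C^1$ maps. Moreover, (\ref{weq}) and $\rank B_m=M$ give $w=r$, that is,
\begin{equation}\label{unom}
u(t)=\Theta^T[x_m^T(t),r^T(t)]^T .
\end{equation}

Fix a test reference that starts at time $k\ell$ and consists of $M$ pulses forming a basis of $\R^M$ in $\mathcal B$. Start the controller alone at time $k\ell$ in a state $\chi$. Feed it this reference, and feed it the response of (\ref{model}) from $x_m(k\ell)=0$ as both $x$ and $x_m$. Let $\pi(\chi)$ be the list of its $M\ell$ outputs.

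For $\chi=\Psi(\Theta,v)$, this experiment continues a nominal trajectory. Therefore $\pi$ is $C^1$ near $\Psi(\Theta,v)$, and (\ref{unom}) gives
\[
\pi(\Psi(\Theta,v))=\mathcal L\Theta,
\]
where $\mathcal L$ is linear and independent of $v$. By Lemma \ref{lpulse}(iv), $\mathcal L$ is injective. Differentiation in $\Theta$ shows that $\rank\partial\pi\ge d$. Differentiation in $v$ shows that the range of $\partial_v\Psi$ lies in the kernel of $\partial\pi$, whose dimension is at most $N-d$.
\epf

{\bf Pulses that are confused}. The next lemma is a differentiable relative of the Borsuk--Ulam theorem and of Alexandrov's theorem on the width of a ball. We include a proof.

\begin{lem}\label{ltop}
Let $\psi$ be a $C^1$ map from a neighborhood of $\mathcal B$ to $\R^N$, with $\rank\partial\psi<M$ on $\mathcal B$. Then there is a finitely supported probability distribution on $\mathcal S$, with mean zero, on whose support $\psi$ is constant.
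\end{lem}
\pf Suppose not. For each $y\in\psi(\mathcal S)$, the convex hull of the compact set $\mathcal S\cap\psi^{-1}(y)$ then misses the origin, so that some $a_y\in\R^M$ satisfies $a_y^Tv>0$ on that set. The compact set $\psi(\{v\in\mathcal S:a_y^Tv\le0\})$ misses $y$, and hence misses an open ball $O_y$ centered at $y$. Cover $\psi(\mathcal S)$ by finitely many balls $O_{y_j}$. Choose smooth functions $\lambda_j\ge0$ that are positive exactly on $O_{y_j}$, and define
\[
Y(v)=\sum_j\lambda_j(\psi(v))\,a_{y_j}\in\R^M .
\]
Then $v^TY(v)>0$ on $\mathcal S$. By compactness, $v^T(Y(v)-z)>0$ on $\mathcal S$ for all sufficiently small $z\in\R^M$.

Every such $z$ belongs to $Y(\mathcal B)$. Otherwise, by Brouwer's theorem, the map $v\mapsto-\rho(Y(v)-z)/\|Y(v)-z\|$ would have a fixed point in $\mathcal B$. This point would lie on $\mathcal S$ and satisfy $v^T(Y(v)-z)<0$. Thus $Y(\mathcal B)$ has positive volume. However, the chain rule gives $\det\partial Y=0$ on $\mathcal B$, and the critical values of a $C^1$ map between spaces of equal dimension have volume zero, by Sard's lemma. This is a contradiction.
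\epf

{\bf Sensitivity of the tracking error}. We now show that the effect of a small change in the plant is not removed by adaptation. Let $\sigma>0$ be the smallest singular value of $B_m$.

\begin{thm}\label{tlow}
Under (A1) and (A2), consider a smooth and exact scheme (\ref{scheme}) of order $N<d+M$. Let $\hat\Theta\in U$, and let $(\hat A,\hat B)$ be the plant with parameter $\hat\Theta$. For every integer $T\ge1$, there is an admissible reference for which the trajectories from rest of the plants $(\hat A+\mu B_mH,\hat B)$, with initial estimate $\hat\Theta$, satisfy
\begin{equation}\label{sens}
\lim_{\mu\to0}\frac1{\mu^2}\sum_{t=0}^{T\ell}\|e(t)\|^2\ge\sigma^2\rho^2\,T .
\end{equation}
Consequently, every smooth scheme with the $L^2$ bound has order at least $d+M$.
\end{thm}
\pf We construct independent random pulses $v_1,v_2,\ldots$, each finitely supported on $\mathcal S$ and of mean zero, such that on the nominal trajectory for $\hat\Theta$ every state $\chi(k\ell)$ is nonrandom.

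The state $\chi(0)$ is nonrandom. Suppose that the distributions of $v_1,\ldots,v_{k-1}$ have been chosen. At time $(k-1)\ell$ we have $x=x_m=0$, and the controller state is the same for all realizations. So the map $\psi=\Psi(\hat\Theta,\cdot)$ of Lemma \ref{lrank} is also the same for all realizations. Its rank is at most $N-d<M$. Draw $v_k$, independently of the earlier pulses, from the distribution of Lemma \ref{ltop}. Then $\chi(k\ell)$ is nonrandom, which completes the construction.

Apply this reference to the plant $(\hat A+\mu B_mH,\hat B)$. With $z=(x,\chi)$, the closed loop has the form
\[
z(t+1)=\mathcal F_t(z(t),x_m(t),r(t))+\mu\,(B_mHx(t),0),
\]
where neither $\mathcal F_t$ nor $z(0)$ depends on $\mu$. For each realization and each $t$, smoothness makes $z(t)$ a $C^1$ function of $\mu$ near zero. Its derivative $s(t)$ at $\mu=0$ satisfies
\begin{equation}\label{var}
s(t+1)=J(t)s(t)+(B_mHx_m(t),0),\qquad s(0)=0,
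\end{equation}
where $J(t)=\partial_z\mathcal F_t$ is evaluated on the nominal trajectory.

The nominal state at the start of the $k$th pulse is nonrandom. Therefore, during that pulse, $J(t)$ depends on the realization only through $v_k$. By Lemma \ref{lpulse}(iii), the forcing in (\ref{var}) acts only at the last step of the pulse. Hence, for some matrix function $\Phi_k$,
\[
s(k\ell)=\Phi_k(v_k)\,s((k-1)\ell)+(B_mv_k,0).
\]
The vector $s((k-1)\ell)$ is a function of $v_1,\ldots,v_{k-1}$ and so is independent of $v_k$. Since $\E v_k=0$, induction gives
\[
\E\,s(k\ell)=0,\qquad \E[s(k\ell)\mid v_k]=(B_mv_k,0).
\]
Let $s_x$ denote the first $n$ components of $s$. Jensen's inequality yields
\[
\E\|s_x(k\ell)\|^2\ge\E\|B_mv_k\|^2\ge\sigma^2\rho^2 .
\]
Some realization therefore has $\sum_{k=1}^T\|s_x(k\ell)\|^2\ge\sigma^2\rho^2T$. Since $e(t)=\mu s_x(t)+o(\mu)$, this proves (\ref{sens}).

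Finally, the perturbed plant satisfies (A2) with $K_1^{*T}=\hat K_1^T-\mu\hat K_2H$ and $K_2^*=\hat K_2$. A scheme with the $L^2$ bound is exact. If its order were less than $d+M$, then (\ref{l2}) and (\ref{sens}) would give $\sigma^2\rho^2T\le C\|\hat K_2H\|^2$ for every $T$, which is impossible.
\epf

The rate $\sigma^2\rho^2$ in (\ref{sens}) does not depend on the controller. When $M=1$, the failure cannot be attributed to poor excitation: the pulses are $\pm\rho$, and the regressors of every single pulse span $\R^{n+1}$.

\subsection{Application to Lyapunov Designs}
The discrete-time analogue of the Lyapunov design is the memoryless law
\begin{equation}\label{static}
u(t)=K_1^T(t)x(t)+K_2(t)r(t),\qquad \Theta(t+1)=\Theta(t)+g_t(\Theta(t),x(t),x_m(t),r(t)),
\end{equation}
where $\Theta(t)$ stays in the affine hull of $\Omega$. Remark 3.2 of \cite{t23} seeks an increment for which one particular quadratic function $V$ decreases by at least $e^TQe$ at each step. One could hope to succeed by adding cross terms or time dependence to $V$, or by using small gains and small signals. None of these helps.

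\begin{cor}\label{cly}
Let the maps $g_t$ in (\ref{static}) be $C^1$, let $U\subset\Omega$ be nonempty and open, and let $Q>0$ and $C>0$. It is impossible that every trajectory from rest, with admissible $r$ and $\Theta(0),\Theta^*\in U$, carries a sequence $V(t)\ge0$ such that
\[
V(0)\le C\|\Theta(0)-\Theta^*\|^2,\qquad V(t+1)-V(t)\le-e^T(t)Qe(t).
\]
The same holds for any smooth extension of (\ref{static}) by fewer than $M$ auxiliary states.
\end{cor}
\pf Summation over $t$ would give the $L^2$ bound for a smooth scheme of order less than $d+M$.
\epf

\begin{rem}\label{rsearch}\rm
The $L^2$ bound in Theorem \ref{tlow} cannot be replaced by boundedness and asymptotic tracking. For the plants of Section 3.1 with $k^*\in U=(-2,2)$, consider a search in the manner of \cite{m85}:
\[
u=k(\chi)x+r,\qquad k(\chi)=2\sin\ln\ln\chi,\qquad \chi(t+1)=\chi(t)+e^2(t),
\]
with $\chi_0(\hat k)=\exp\exp\arcsin(\hat k/2)>1$. This scheme is smooth and exact, and has order $d=1$. We show that $\chi$ is bounded, so that $e\in L^2$ and all signals are bounded.

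Let $\bar x=\sup_t|x_m(t)|$. From $e(t+1)=\tilde k(t)(e(t)+x_m(t))$, $|\tilde k|\le4$ and $e^2(t)\le\chi(t+1)$, we obtain $\chi(t+1)\le C\chi(t)$ for $t\ge1$, with $C=33+32\bar x^2$. Suppose that $\chi(t)\to\infty$. Choose $c\ge2\bar x^2$ with $k(c)=k^*$, so large that $c/(4C^2)>\chi(1)$ and $|k'|\le1/(4c)$ on $[c/(4C^2),c]$. Put $D(t)=c-\chi(t)$.

At the first time $t_0$ with $\chi(t_0)\ge c/(4C^2)$, we have $\chi(t_0+1)\le c/4$, and hence $e^2(t_0)\le D(t_0)/2$. If $t\ge t_0$ and $e^2(t)\le D(t)/2$, then $D(t+1)\ge D(t)/2\ge0$ and
\[
e^2(t+1)\le\frac{D^2(t)}{16c^2}\,\big(D(t)+2\bar x^2\big)\le\frac{D(t)}8\le\frac{D(t+1)}2 .
\]
By induction $\chi(t)\le c$ for all $t$, a contradiction. \erem
\end{rem}

\section{Minimal-Order Adaptive Control Designs}
In this section, we develop globally stable schemes that attain the lower bound. They share a reconstruction step and a stability lemma.

\medskip
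{\bf Regressor reconstruction}. Take any $H$ for which the matrix $G$ of Lemma \ref{lpulse}(i) is nonsingular. Introduce a state $\eta(t)\in\R^M$ and signals $p(t)\in\R^n$, $q(t)\in\R^M$ by
\begin{equation}\label{eta}
\eta(t+1)=Hx(t),\quad\eta(0)=0,\qquad
\begin{bmatrix}p(t)\\q(t)\end{bmatrix}=G^{-1}\begin{bmatrix}x(t)\\\eta(t)\end{bmatrix}.
\end{equation}
By (\ref{weq}), for every plant and every input,
\begin{equation}\label{pq}
p(t+1)=x(t),\qquad q(t+1)=w(t),\qquad t\ge0 .
\end{equation}

{\bf Stability lemma}. Let $F$ be a matrix for which $\bar A=A_m+B_mF$ is stable, and define
\begin{equation}\label{eps}
\varepsilon=w-r-Fe,\qquad m^2=1+\|x\|^2+\|r\|^2+\|w\|^2,\qquad W=\sum_{t=0}^\infty\frac{\|\varepsilon(t)\|^2}{m^2(t)} .
\end{equation}
Then $e(t+1)=\bar Ae(t)+B_m\varepsilon(t)$. The following is a quantitative form of the standard argument of \cite{grc80}.

\begin{lem}\label{lkey}
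If $r$ is bounded and $W<\infty$, then $e,\varepsilon\in L^2$. There are $W_0,C_0>0$, depending only on $A_m$, $B_m$, $F$ and $\bar r$, such that $\sum_t\|e(t)\|^2\le C_0W$ on every trajectory from rest with admissible $r$ and $W\le W_0$.
\end{lem}
\pf We have $m\le c(1+\|e\|+\|\varepsilon\|)$, where $c$ depends only on $F$ and on bounds for $r$ and $x_m$. Thus $\delta=c\|\varepsilon\|/m$ satisfies
\[
\|\varepsilon(t)\|\le\delta(t)\big(1+\|e(t)\|+\|\varepsilon(t)\|\big),\qquad\sum_t\delta^2(t)=c^2W .
\]
Put $g_0=\sum_{j\ge0}\|\bar A^j\|$, $g_1=\sum_{j\ge0}\|\bar A^jB_m\|$ and $\delta_0=1/(2+2g_1)$. Choose $t_0$ such that $\delta(t)\le\delta_0$ for $t\ge t_0$. For the $L^2$ norm $\|\cdot\|_I$ on any finite interval $I=[t_0,t_1]$,
\[
\|e\|_I\le g_0\|e(t_0)\|+g_1\|\varepsilon\|_I,\qquad
\|\varepsilon\|_I\le c\sqrt W+\delta_0(\|e\|_I+\|\varepsilon\|_I).
\]
Hence $\|\varepsilon\|_I\le2c\sqrt W+2\delta_0g_0\|e(t_0)\|$, and the first claim follows as $t_1\to\infty$. From rest with admissible $r$, one value of $c$ serves all trajectories. If $W\le\delta_0^2/c^2$, we may take $t_0=0$ and obtain $\|e\|_I\le2g_1c\sqrt W$.
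\epf

\subsection{Design for a Diagonal Gain Matrix}
Here we assume (A2D) and take $F=0$, so that $\varepsilon=w-r$.

\subsubsection{Adaptive Control Scheme}
At time $t+1$, (\ref{pq}) provides $w(t)$, but $r(t)$ is no longer available and storing it would cost $M$ more states. We therefore choose a parameter increment that is the difference of a function of $(x(t),w(t))$ and a function of $(x(t),r(t))$. The second term can be added to the stored estimate one step in advance. Forming an estimate from a state plus a function of measured signals is the idea of immersion and invariance \cite{ao03}, \cite{ya12}. Here it is combined with (\ref{eta}) and with the function
\begin{equation}\label{beta}
\beta(p,y)=\int_0^y\frac1{a^2+s^2}\begin{bmatrix}p\\s\end{bmatrix}ds
=\begin{bmatrix}(p/a)\arctan(y/a)\\[2pt]\frac12\ln(1+y^2/a^2)\end{bmatrix},\qquad a=\sqrt{1+\|p\|^2},
\end{equation}
defined for $p\in\R^n$ and $y\in\R$.

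\medskip
{\bf Adaptive laws}. Let $\Pi_i$ be the Euclidean projection of $\R^{n+1}$ onto the half-space $\{\theta_i:\sigma_ik_{2i}\ge k_{2i}^a\}$, and choose $0<\gamma_i<2k_{2i}^a$. For $i=1,\ldots,M$, we use a state $\alpha_i(t)\in\R^{n+1}$, with $\alpha_i(0)=\hat\theta_i$, and set
\begin{align}
\theta_i(t)&=\Pi_i\big[\alpha_i(t)-\sigma_i\gamma_i\beta(p(t),q_i(t))\big],\label{law1}\\
\alpha_i(t+1)&=\theta_i(t)+\sigma_i\gamma_i\beta(x(t),r_i(t)).\label{law2}
\end{align}

{\bf Control law}. With $K_1(t)$ and the diagonal $K_2(t)$ formed from the $\theta_i(t)$, the input is
\begin{equation}\label{ctl}
u(t)=K_1^T(t)x(t)+K_2(t)r(t).
\end{equation}
The only states are $\alpha_1,\ldots,\alpha_M$ and $\eta$. The signal $x_m$ is not used.

\subsubsection{Stability Analysis}
Fix $i$ and $t$, and for $0\le\tau\le1$ put
\[
\phi_\tau=\begin{bmatrix}x(t)\\r_i(t)+\tau\varepsilon_i(t)\end{bmatrix},\qquad
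\zeta=\int_0^1\frac{\phi_\tau\,d\tau}{1+\|\phi_\tau\|^2},\qquad
\lambda=\int_0^1\frac{d\tau}{1+\|\phi_\tau\|^2}.
\]
Equations (\ref{pq}) and (\ref{beta})--(\ref{law2}) give
\begin{equation}\label{upd}
\theta_i(t+1)=\Pi_i\big[\theta_i(t)-\sigma_i\gamma_i\varepsilon_i(t)\zeta\big].
\end{equation}
Equating the expressions for $u_i(t)$ in (\ref{weq}) and (\ref{ctl}), we obtain $\tilde\theta_i^T(t)\phi_0=k_{2i}^*\varepsilon_i(t)$, and therefore
\[
\tilde\theta_i^T(t)\phi_\tau=\big((1-\tau)k_{2i}^*+\tau k_{2i}(t)\big)\,\varepsilon_i(t).
\]
Both $\sigma_ik_{2i}^*$ and $\sigma_ik_{2i}(t)$ are at least $k_{2i}^a$. Thus every regressor on the segment gives a descent direction, and
\[
\sigma_i\varepsilon_i(t)\,\tilde\theta_i^T(t)\zeta\ge k_{2i}^a\lambda\,\varepsilon_i^2(t).
\]
The Schwarz inequality gives $\|\zeta\|^2\le\lambda$. Also $\lambda\ge1/m^2(t)$, because the last entry of $\phi_\tau$ lies between $r_i(t)$ and $w_i(t)$. Since $\Pi_i$ does not increase the distance to $\theta_i^*$, it follows that
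\begin{equation}\label{dec}
\|\tilde\theta_i(t+1)\|^2-\|\tilde\theta_i(t)\|^2\le-\gamma_i(2k_{2i}^a-\gamma_i)\frac{\varepsilon_i^2(t)}{m^2(t)} .
\end{equation}

\begin{thm}\label{tdiag}
Under (A1), (A2) and (A2D), the scheme (\ref{eta}), (\ref{law1})--(\ref{ctl}) keeps all closed-loop signals bounded and gives $e\in L^2$, hence $e(t)\to0$, for every plant, all initial conditions and every bounded $r$. With $U$ the interior of $\Omega$, it is smooth and has the $L^2$ bound for every $\bar r$. Thus the minimal order of a smooth scheme with the $L^2$ bound is
\[
d+M=M(n+2),
\]
whether or not $x_m$ is supplied.
\end{thm}
\pf By (\ref{dec}), the $\theta_i(t)$ are bounded and $W\le c_1\sum_i\|\tilde\theta_i(0)\|^2$, where $1/c_1=\min_i\gamma_i(2k_{2i}^a-\gamma_i)$. Lemma \ref{lkey} gives $e\in L^2$. Hence $x$ is bounded, and so are $\eta$, $p$, $q$, $\alpha_i$ and $u$.

From rest, $p(0)=0$ and $q(0)=0$, so that $\theta_i(0)=\hat\theta_i$. The second part of Lemma \ref{lkey} then gives (\ref{l2}). On a nominal trajectory $\varepsilon\equiv0$, and by (\ref{upd}) the argument of $\Pi_i$ is always the interior point $\hat\theta_i$. Near that point $\Pi_i$ is the identity, so the scheme is smooth. Minimality follows from Theorem \ref{tlow}.
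\epf

\subsubsection{An Illustrative Example}
The example in \cite[Section 3.1.3]{t23} has
\[
A_m=\begin{bmatrix}1&-1\\1.05&-1.2\end{bmatrix},\qquad B_m=\begin{bmatrix}0\\1\end{bmatrix}.
\]
With its filters realized as written, the scheme used there has four estimates and eight filter states, in addition to the reference model. For $H=[1,\,0]$, (\ref{eta}) becomes
\[
\eta(t+1)=x_1(t),\qquad p=[\eta,\ \eta-x_1]^T,\qquad q=x_2-1.2x_1+0.15\eta .
\]
The controller (\ref{law1})--(\ref{ctl}) then has four states in all. No smooth controller with three states has the $L^2$ bound.

\subsection{Design for a General Gain Matrix}
We now drop (A2D) and let the controller read $x_m$. Let $P>0$ solve $A_m^TPA_m-P=-I$, and set
\[
L=(B_m^TPB_m)^{-1}B_m^TP,\qquad F=-LA_m .
\]
The matrix $I-B_mL$ is an orthogonal projection for the inner product defined by $P$. Hence $\bar A=(I-B_mL)A_m$ satisfies $\bar A^TP\bar A\le A_m^TPA_m<P$ and is stable. Since $L\bar A=0$ and $LB_m=I$, we have
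\begin{equation}\label{Le}
\varepsilon(t)=Le(t+1).
\end{equation}

{\bf Control and adaptive laws}. Let $\phi=[x^T,w^T]^T$, and let $\Pi$ be the Frobenius projection onto $\Omega$. We apply the projection algorithm \cite{gs84} to the relation $u=\Theta^{*T}\phi$:
\begin{align}
u(t)&=K_1^T(t)x(t)+K_2(t)\big(r(t)+Fe(t)\big),\label{ctl2}\\
\Theta(t+1)&=\Pi\left[\Theta(t)-\frac{\phi(t)\,(K_2(t)\varepsilon(t))^T}{1+\|\phi(t)\|^2}\right].\label{law3}
\end{align}
The controller state at time $t$ is $(\Theta(t-1),\eta(t))$, with $\Theta(-1)=\hat\Theta\in\Omega$. The controller computes $\Theta(t)$ from (\ref{law3}), using $(p(t),q(t))$ for $\phi(t-1)$ and $Le(t)$ for $\varepsilon(t-1)$. By (\ref{pq}) and (\ref{Le}), these are the true values for $t\ge1$. The step at $t=0$ produces some $\Theta(0)\in\Omega$, which equals $\hat\Theta$ from rest.

\begin{thm}\label{tgen}
Under (A1) and (A2), the scheme (\ref{eta}), (\ref{ctl2}), (\ref{law3}) has order $d+M$ and has the boundedness, tracking, smoothness and $L^2$ bound properties stated in Theorem \ref{tdiag}. Thus, when $x_m$ is supplied, the minimal order of a smooth scheme with the $L^2$ bound is $d+M$ for every set $\mathcal K$ in (A2).
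\end{thm}
\pf Let $\tilde\Theta=\Theta-\Theta^*$. From (\ref{weq}) and (\ref{ctl2}), $\tilde\Theta^T\phi=K_1^Tx+K_2w-u=K_2\varepsilon$. Hence, for $t\ge0$,
\[
\|\tilde\Theta(t+1)\|^2-\|\tilde\Theta(t)\|^2\le-\frac{\|K_2(t)\varepsilon(t)\|^2}{1+\|\phi(t)\|^2}\le-\frac{\|\varepsilon(t)\|^2}{\kappa^2m^2(t)} .
\]
So $\Theta(t)$ is bounded and $W\le\kappa^2\|\tilde\Theta(0)\|^2$. Lemma \ref{lkey} gives $e\in L^2$, the boundedness of all signals, and (\ref{l2}). On a nominal trajectory the argument of $\Pi$ is $\hat\Theta$. Near an interior point of $\Omega$, $\Pi$ coincides with the orthogonal projection onto the affine hull of $\Omega$, so the scheme is smooth. Minimality follows from Theorem \ref{tlow}.
\epf

\subsection{Designs with the Conventional Structure}
The states $\alpha_i$ in (\ref{law2}) keep moving even under perfect tracking. We finally determine the cost of insisting on the usual structure, in which the stored estimates are then constant.

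\begin{defn}
A scheme is conventional if $f_t$ and $h_t$ do not depend on $x_m$, and its state splits as $\chi=(\vartheta,\xi)\in\R^d\times\R^{N-d}$ so that, on the nominal trajectories for each $\hat\Theta$,
\[
\vartheta(t+1)=\vartheta(t),\qquad\xi(t+1)=\Lambda\xi(t)+\varphi(x(t),r(t)).
\]
The constant matrix $\Lambda$ and the $C^1$ map $\varphi$ may depend on $\hat\Theta$.
\end{defn}
The direct gradient schemes of \cite{t23}, with the reference model included in $\xi$, are of this type.

\begin{thm}\label{tconv}
Under (A1) and (A2), the minimal order of a smooth conventional scheme with the $L^2$ bound is $d+2M$. It is attained by a scheme with the global boundedness and tracking properties of Theorem \ref{tdiag}.
\end{thm}
\pf For sufficiency, use (\ref{ctl2}) and (\ref{law3}) with $F=0$. Store $r(t-1)$, initially zero, in addition to $\Theta(t-1)$ and $\eta(t)$, and compute $\varepsilon(t-1)=q(t)-r(t-1)$. This scheme is conventional with $\Lambda=0$, and the proof of Theorem \ref{tgen} gives its properties.

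For necessity, consider a smooth, exact, conventional scheme with $N-d<2M$, and fix $\hat\Theta\in U$. Add a small vector $y\in\R^M$ to the last input sample of a pulse $v$. If this modified pulse is the $k$th one and follows ordinary pulses, the nominal trajectory satisfies
\[
x(k\ell)=B_my,\qquad\xi(k\ell)=\Lambda^\ell\xi((k-1)\ell)+\Xi(v,y),
\]
where the $C^1$ map $\Xi$ does not depend on $k$ or on the earlier pulses.

If $\rank\partial_v\Xi(v,0)<M$ throughout $\mathcal B$, the proof of Theorem \ref{tlow} excludes the $L^2$ bound, since it used the order only through this rank condition. Otherwise the rank equals $M$ at some $v\in\mathcal B$, and by continuity we may take $v\ne0$. As $N-d<2M$, there is a nonzero pair $(b,a)\in\R^M\times\R^M$ with
\[
\partial_v\Xi(v,0)\,b+\partial_y\Xi(v,0)\,a=0,
\]
and $a\ne0$ because $\partial_v\Xi(v,0)$ is injective. Choose $\Delta\in\R^{M\times M}$ with $\Delta v=a$. Repeat the pulse $v$ forever, and use the plants $(\hat A+\mu B_m\Delta H,\hat B)$, whose parameters differ from $\hat\Theta$ by $O(\mu)$. The sensitivity equation is (\ref{var}) with $\Delta H$ in place of $H$. Its forcing adds $(B_ma,0)$ to $s(k\ell)$ for each $k\ge1$.

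To find the response to one such term, keep the nominal plant and change only the $k$th pulse, from $(v,0)$ to $(v+\tau b,\tau a)$. For small $\tau$ this gives a family of nominal trajectories. The derivative of $(x,\chi)$ at $\tau=0$ equals $(B_ma,0)$ at time $k\ell$. From then on the reference does not depend on $\tau$, and the controller does not read $x_m$, so that this derivative solves $s(t+1)=J(t)s(t)$. By exactness, its $x$ component is $A_m^{t-k\ell}B_ma$. Superposition now gives
\[
s_x(k\ell)=\sum_{j=0}^{k-1}A_m^{j\ell}B_ma\ \longrightarrow\ (I-A_m^\ell)^{-1}B_ma\ne0 .
\]
Dividing (\ref{l2}) by $\mu^2$ and letting $\mu\to0$ on each finite horizon would give $s_x\in L^2$. Hence the scheme does not have the $L^2$ bound.
\epf

\section{Concluding Remarks}
We have found the minimal order of smooth discrete-time adaptive state tracking schemes with a local $L^2$ error bound, for controllable reference models with $M$ independent inputs. With the reference state supplied, the order is $d+M$, so that the memoryless continuous-time Lyapunov design has no counterpart in this class. For diagonal input gains, the same order is attained without the reference state. Conventional schemes need $d+2M$ states.

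Two questions are not settled here. For general nondiagonal gains, without the reference state and without a structural restriction, our results place the minimal order between $d+M$ and $d+2M$. Also, the lower bounds use differentiability near perfect tracking, and we do not know whether they hold for schemes that are only Lipschitz there.

\end{document}
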